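# Tethered Anchors: Strong Convergence with Almost Fejér Monotonicity and Applications to Restarted HPPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type preconditioned proximal point (HPPP) algorithm owes its strong convergence to a fixed anchor, but its fast implementations restart the anchor. We show that, in an infinite-dimensional separable Hilbert space, every deterministic rule that never stops restarting fails to converge strongly to a solution on some convex problem. More generally, no deterministic black-box method is both Fejér monotone and strongly convergent to a minimizer on all solvable Lipschitz convex problems. Our main result is that an arbitrarily small relaxation removes this obstruction. For every $\Gamma>1$, we attach a slowly growing family of movable anchors to an arbitrary Fejér method in a uniformly convex Banach space. With no additional operator evaluations, the modified iterates converge strongly and satisfy $\|x^k-z\|\le\Gamma\|x^j-z\|$ for every solution $z$ and all $j\le k$. If the original steps contract the distance to a convex solution set, convergence remains linear. Under the usual Lipschitz assumption on the preconditioned resolvent, we obtain a strongly convergent restarted HPPP algorithm with accelerated complexity bounds. Its limit need not be the projection of the initial point, and we show that this loss is unavoidable.

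## 1. Introduction

Variational image restoration leads to convex problems

$$\min_x\ \lambda f(x)+g(\mathbf Kx),\tag{1.1}$$

with a data term $f$, a regularizer $g$, and a bounded linear operator $\mathbf K$. The primal-dual optimality system of (1.1) is a monotone inclusion $0\in\mathcal Au$ in a Hilbert space $\mathcal H$. Bredies et al. [2] treat the Chambolle–Pock and Douglas–Rachford algorithms as instances of the preconditioned proximal point (PPP) iteration $u^{k+1}=\mathcal Tu^k$. Here $\mathcal T=(\mathcal M+\mathcal A)^{-1}\mathcal M$, and $\mathcal M$ is positive semidefinite.

PPP is Fejér monotone in the seminorm of $\mathcal M$: no step increases the distance to any solution. Whichever solution represents the true image, further iteration cannot make the reconstruction worse in this sense. However, convergence may be only weak. Counterexamples were given by Genel and Lindenstrauss for averaged iterations [3], Baillon for gradient flows [4], Güler for the proximal point method [5], Hundal for alternating projections [6], and Bùi and Combettes for Douglas–Rachford splitting [7].

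There are two classical remedies. Halpern's iteration [8] mixes each iterate with a fixed anchor. Haugazeau's method [9], developed by Solodov and Svaiter [10] and into a general weak-to-strong principle by Bauschke and Combettes [11], projects the anchor onto outer approximations of the solution set. Both converge to the solution nearest the anchor, and both give up Fejér monotonicity. A fixed anchor can also be slow. For the constant map $0$, the standard Halpern iterates are $a/(k+1)$, although one unanchored step solves the problem. See [12] for rates under error bounds.

Zhang, Zhang, and Wang [1] proved strong convergence and an $\mathcal O(1/k)$ residual rate for the HPPP iteration

$$u^{k+1}=\mu_{k+1}a+(1-\mu_{k+1})\mathcal Tu^k.\tag{1.2}$$

They also proposed restarted HPPP, which periodically replaces $a$ by the current iterate. It improves their reconstructions, but they give no convergence theorem for it. Restarting is likewise central to fast Halpern methods under error bounds [13, 14, 15, 16], and has recently been studied for linear inverse problems in Hilbert spaces [17].

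Can a suitable restart rule retain strong convergence? If not, how much Fejér monotonicity must be given up? Our main contributions answer both questions.

1. **A new weak-to-strong principle.** In a uniformly convex Banach space, we modify an arbitrary sequence of Fejér steps by means of *tethered anchors*. The iterates converge strongly, and the telescoped Fejér inequalities survive up to a prescribed factor $\Gamma>1$ (Theorem 3.1). Linear contraction of the distance to a convex solution set survives with nearly the same rate (Proposition 3.5). No smoothness of the norm, demiclosedness, or additional operator evaluation is needed.

2. **A strongly convergent restarted algorithm.** When $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz and a solution exists, tethered HPPP (THPPP) converges strongly and reaches residual $\varepsilon$ in $\mathcal O(1/\varepsilon)$ evaluations. Under a linear error bound with an unknown constant $\kappa$, it needs $\mathcal O(\kappa\log(1/\varepsilon))$ evaluations (Theorem 3.6).

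3. **Sharpness.** For deterministic black-box convex minimization in an infinite-dimensional separable Hilbert space, strong convergence is compatible with the factor $\Gamma$ if and only if $\Gamma>1$ (Corollary 4.3). In particular, it fails for every deterministic restart rule with finite epochs (Corollary 4.4). A method in this class that always converges to the projection of its anchor admits no finite $\Gamma$ (Proposition 4.5).

Several ingredients have earlier sources. A Fejér sequence in Hilbert space has finite length when its target set has nonempty interior [18, Proposition 5.10]; our tethers create such an interior in auxiliary variables. A point dragged by a moving ball is the play operator of hysteresis theory [19]. Adly and Attouch [20] used dry friction to obtain trajectories of finite length, whose limits are approximate critical points. Our counterexample combines the slow rotations of [3, 4, 6] with the resisting oracles of Nemirovsky and Yudin [21]. To our knowledge, both the weak-to-strong principle and the impossibility theorem for arbitrary adaptive methods are new.

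Section 2 collects preliminaries. Section 3 analyzes tethered anchors and THPPP. Section 4 gives the counterexamples, and Section 5 concludes. The technical lemmas are proved in the appendices.

## 2. Preliminaries

All spaces are real, and $t_+=\max\{t,0\}$.

### 2.1. Preconditioned proximal point

We use the following form of the hypotheses in [1, 2].

**Assumption (A).** The operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximal monotone and has a zero. The preconditioner is $\mathcal M=\mathcal C\mathcal C^*$, where $\mathcal C$ is a bounded linear map from a Hilbert space $\mathcal D$ into $\mathcal H$. The map $(\mathcal M+\mathcal A)^{-1}$ is everywhere defined, single-valued, and Lipschitz.

The reduced operator [2] is

$$\widetilde{\mathcal T}=\mathcal C^*(\mathcal M+\mathcal A)^{-1}\mathcal C .$$

If $u=(\mathcal M+\mathcal A)^{-1}\mathcal Cw$, then $\mathcal C(w-\widetilde{\mathcal T}w)\in\mathcal Au$. Monotonicity therefore makes $\widetilde{\mathcal T}$ firmly nonexpansive, and each fixed point $w$ yields a zero $u$ of $\mathcal A$. Conversely, each zero $u$ yields the fixed point $\mathcal C^*u$. In the variable $w=\mathcal C^*u$, iteration (1.2) is Halpern's iteration for $\widetilde{\mathcal T}$.

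**Lemma 2.1** ([22, Theorem 2.1]). *Let $S$ be a nonexpansive map on a Hilbert space with a fixed point $z$. If $v^{l+1}=\frac1{l+2}v^0+\frac{l+1}{l+2}Sv^l$, then*

$$\|v^l-Sv^l\|\le\frac{2\|v^0-z\|}{l+1}.$$

Convexity and induction also give $\|v^l-z\|\le\|v^0-z\|$.

### 2.2. Fejér monotonicity and uniform convexity

**Definition 2.2.** Let $\Gamma\ge1$. A sequence $\{x^k\}$ is *$\Gamma$-Fejér* with respect to a set $F$ if

$$\|x^k-z\|\le\Gamma\|x^j-z\|\qquad\text{for all }z\in F\text{ and all }j\le k.$$

The case $\Gamma=1$ is Fejér monotonicity. Note that the factor does not accumulate with $k-j$.

**Lemma 2.3** ([23, Theorem 2]). *Let $X$ be a uniformly convex Banach space and $R>0$. There is a strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that*

$$\|(1-\theta)u+\theta v\|^2\le(1-\theta)\|u\|^2+\theta\|v\|^2-\theta(1-\theta)\psi(\|u-v\|)$$

*whenever $\|u\|,\|v\|\le R$ and $\theta\in[0,1]$.*

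In a Hilbert space this is an identity with $\psi(t)=t^2$, for all $u,v$.

For $\delta>0$, define

$$G_\delta(v)=(1-\delta/\|v\|)_+\,v,\qquad G_\delta(0)=0.$$

The map $I-G_\delta$ is the radial retraction onto the ball of radius $\delta$, which is $2$-Lipschitz in every normed space [24]. Hence $G_\delta$ is $3$-Lipschitz.

## 3. Tethered anchors

An anchor stays still while the iterate is within a prescribed distance of it. When the iterate moves farther away, it drags the anchor along and is pulled slightly back.

For $i\ge1$, choose masses $m_i>0$, tether lengths $\delta_i>0$, and integer release times $k_i\ge0$ such that

$$\eta:=\sum_i m_i<\frac14,\qquad\delta_i\to0,\qquad k_i\to\infty.$$

Set

$$I_k=\{i:k_i\le k\},\qquad\omega_k=1-\sum_{i\in I_k}m_i,\qquad\Gamma=\frac1{1-2\eta}.$$

Each $I_k$ is finite, and its size may grow arbitrarily slowly. The choice $m_i=\eta/(i(i+1))$, $\delta_i=2^{-i}$, $k_i=2^i$ stores $\mathcal O(\log k)$ anchors.

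> **Algorithm 1. Tethered iteration**
>
> **Input:** a point $x^0$ in a Banach space $X$.
>
> For $k=0,1,2,\dots$:
>
> 1. For each $i$ with $k_i=k$, set $a_i^k=x^k$.
> 2. Compute $y^k$ from $x^k$ by one step of the underlying method.
> 3. Let $x^{k+1}$ be the solution of
> $$x=y^k+\frac1{\omega_k}\sum_{i\in I_k}m_iG_{\delta_i}(a_i^k-x).\tag{3.1}$$
> 4. For $i\in I_k$, set $a_i^{k+1}=a_i^k-G_{\delta_i}(a_i^k-x^{k+1})$.

The right-hand side of (3.1) is a contraction in $x$, with constant at most $3\eta/(1-\eta)<1$. Thus step 3 is well defined. It involves only stored vectors. A closed-form variant is given in Remark 3.4.

For the analysis, put $a_i^k=x^k$ also when $k<k_i$. For a convex function $\phi:X\to\mathbb R$, define the energy

$$E_k(\phi)=(1-\eta)\phi(x^k)+\sum_i m_i\phi(a_i^k).\tag{3.2}$$

### 3.1. Convergence analysis

**Theorem 3.1.** *Let $X$ be a uniformly convex Banach space. Suppose that, for some $z\in X$, the steps in Algorithm 1 satisfy*

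$$\|y^k-z\|\le\|x^k-z\|\qquad\text{for all }k.\tag{3.3}$$

*Then the following hold.*

*(i) The sequences $\{x^k\}$ and $\{y^k\}$ converge strongly to the same point.*

*(ii) For every $z$ satisfying (3.3) and all $j\le k$,*

$$\|x^k-z\|+\sum_{l=j}^{k-1}\big(\|x^l-z\|-\|y^l-z\|\big)\le\Gamma\|x^j-z\|.\tag{3.4}$$

*(iii) The corrections satisfy $\|x^{k+1}-y^k\|\le\eta\Gamma\|y^k-x^k\|$.*

For the unmodified method $x^{k+1}=y^k$, relation (3.4) is an identity with $\Gamma=1$.

*Proof.* Let $R=\|x^0-z\|$. By Lemma A.1(i) and (3.3), all iterates and anchors lie in the closed ball of radius $R$ about $z$. If $R=0$, they are all equal and the assertions are trivial. Assume $R>0$.

(i) Apply Lemma A.2 with $\phi=\|\cdot-z\|^2$. Summing over $k$ and using (3.3) gives

$$\sum_i m_i\sum_{k\ge k_i}J_i^k(\phi)\le E_0(\phi)=R^2,\tag{3.5}$$

where $J_i^k(\phi)\ge0$ is the convexity gap defined in that lemma.

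Suppose that anchor $i\in I_k$ moves at step $k$. Put $s=\|a_i^k-x^{k+1}\|\in(\delta_i,2R]$. The anchor moves a fraction $\theta=1-\delta_i/s$ of the way to $x^{k+1}$, so

$$\theta(1-\theta)=\frac{\delta_i\|a_i^{k+1}-a_i^k\|}{s^2}.$$

Lemma 2.3 now yields

$$J_i^k(\phi)\ge\frac{\delta_i\psi(\delta_i)}{4R^2}\,\|a_i^{k+1}-a_i^k\|.$$

This also holds when the anchor does not move. By (3.5), each anchor travels a finite total distance and hence converges strongly.

Since $\|x^k-a_i^k\|\le\delta_i$ by Lemma A.1(ii),

$$\limsup_{j,k\to\infty}\|x^k-x^j\|\le2\delta_i\qquad\text{for every }i.$$

Thus $\{x^k\}$ is Cauchy. By Lemma A.1(iii), $\{y^k\}$ has the same limit.

(ii) Fix $j$ and put $d_l=\|x^l-z\|$ and $D=\sup_{l\ge j}d_l<\infty$. We claim that

$$\|a_i^j-z\|-\|a_i^k-z\|\le d_j+D\qquad\text{for all }i\text{ and all }k\ge j.\tag{3.6}$$

This is clear if $k_i\ge j$, because then $a_i^j=x^j$. It is also clear if $a_i^k=a_i^j$.

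Otherwise, let $l\in(j,k]$ be the last index with $a_i^l\ne a_i^{l-1}$. Lemma A.1(ii) gives $\|a_i^k-x^l\|=\delta_i$. Hence

$$\|a_i^k-z\|\ge\delta_i-D,\qquad\|a_i^j-z\|\le\delta_i+d_j,$$

which proves (3.6).

Let $B_k$ denote the left-hand side of (3.4). Sum Lemma A.2 from $j$ to $k-1$ with $\phi=\|\cdot-z\|$. Using $\omega_l\ge1-\eta$ and (3.6), we obtain

$$(1-\eta)B_k\le(1-\eta)d_j+\eta(d_j+D)=d_j+\eta D.$$

Since $d_k\le B_k$, taking the supremum over $k\ge j$ gives $D\le\Gamma d_j$. Substituting this bound and using $1+\eta\Gamma=(1-\eta)\Gamma$ proves (3.4).

(iii) By Lemma A.1(iii),

$$(1-\eta)\|x^{k+1}-y^k\|\le\eta\|x^{k+1}-y^k\|+\eta\|y^k-x^k\|.$$

Rearranging completes the proof. $\square$

The theorem places no restriction on how $y^k$ is chosen, apart from (3.3). Continuity is enough to identify the limit.

**Corollary 3.2.** *Let $Q$ be a closed convex subset of a uniformly convex Banach space. Let $\{T_r\}$ be a finite or countable family of continuous self-maps of $Q$ with common fixed point set $F\ne\emptyset$. Assume that $\|T_rx-z\|\le\|x-z\|$ for all $r$, $x\in Q$, and $z\in F$. Take $x^0\in Q$ and $y^k=T_{r(k)}x^k$, where every index is used infinitely often. Then Algorithm 1 is $\Gamma$-Fejér with respect to $F$ and converges strongly to a point of $F$.*

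*Proof.* All points remain in $Q$ by Lemma A.1(i). Let $x^*$ be the common limit in Theorem 3.1. Passing to the limit along the indices with $r(k)=r$ gives $T_rx^*=x^*$. The $\Gamma$-Fejér property follows from (3.4). $\square$

For a single nonexpansive map, the standard Banach space theorems impose further conditions on the norm. Examples are Fréchet differentiability for weak convergence of averaged iterations [25] and uniform Gâteaux differentiability for strong convergence of Halpern's iteration [26]. The hybrid method of [27] assumes smoothness and projects onto convex hulls of approximate fixed point sets. Corollary 3.2 needs none of this. It also allows any order of the maps, whereas unmodified products of three orthogonal projections can diverge in norm [28].

**Remark 3.3.** In a Hilbert space, $J_i^k(\|\cdot-z\|^2)=\delta_i\|a_i^{k+1}-a_i^k\|$. If $L_i$ is the distance traveled by anchor $i$ after its release, then (3.5) reads

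$$\sum_i m_i\delta_iL_i\le\|x^0-z\|^2.\tag{3.7}$$

Whenever the iterate is displaced by $3\delta_i$, anchor $i$ moves by at least $\delta_i$. After time $k_i$, there are therefore at most $\|x^0-z\|^2/(m_i\delta_i^2)$ nonoverlapping time intervals with such a displacement. This bound is independent of the dimension.

The argument also covers random and inexact steps in Hilbert space. Suppose that $x^0$ is deterministic and $\mathbb E\|y^k-z\|^2\le\mathbb E\|x^k-z\|^2+\beta_k$, with summable $\beta_k\ge0$. Taking expectations in Lemma A.2 gives

$$\sum_i m_i\delta_i\,\mathbb EL_i\le\|x^0-z\|^2+\sum_k\beta_k.$$

Hence Theorem 3.1(i) holds almost surely.

**Remark 3.4.** Steps 3 and 4 can be replaced by the explicit formulas

$$a_i^{k+1}=a_i^k-G_{\delta_i}(a_i^k-y^k),\qquad x^{k+1}=y^k+\frac1{\omega_k}\sum_{i\in I_k}m_i(a_i^k-a_i^{k+1}).$$

All new points are again convex combinations of $y^k$ and the anchors. Convexity gives Lemma A.2, with $y^k$ in place of $x^{k+1}$ in the definitions of $\theta_i^k$ and $J_i^k$. As before, each anchor has finite length. Since $\|y^k-a_i^{k+1}\|\le\delta_i$ for $k\ge k_i$, the sequence $\{y^k\}$ is Cauchy. Dominated convergence in the sum over $i$ gives $x^{k+1}-y^k\to0$.

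Thus Theorem 3.1(i) and the convergence assertion of Corollary 3.2 hold for this variant. We do not claim (3.4) for it.

### 3.2. Convergence rate

Theorem 3.1(iii) alone would preserve a contraction factor $q$ only when $\eta$ is small compared with $1-q$. The energy inequality removes this restriction.

**Proposition 3.5.** *In Theorem 3.1, suppose that (3.3) holds for every $z$ in a nonempty convex set $F$. Suppose also that, for some $q\in[0,1)$,*

$$\operatorname{dist}(y^k,F)\le q\operatorname{dist}(x^k,F)\qquad\text{for all }k.$$

*Then the limit $x^*$ satisfies, with $c=1+14\eta$,*

$$\|x^k-x^*\|\le\frac{(1+\Gamma)c}{1-q}\Big(1-\frac{1-q}{c}\Big)^k\operatorname{dist}(x^0,F).$$

*Proof.* The function $\phi=\operatorname{dist}(\cdot,F)$ is convex and $1$-Lipschitz. Fix $j$ and $z\in F$, and put $D=\Gamma\|x^j-z\|$. Then $\|x^l-z\|\le D$ for $l\ge j$. We first show that

$$\phi(a_i^j)-\phi(a_i^k)\le5D\qquad\text{for all }i\text{ and all }k\ge j.\tag{3.8}$$

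If $k_i\ge j$ or $\delta_i\le4D$, then already $\phi(a_i^j)\le5D$.

Otherwise, consider a step $l\ge j$ at which anchor $i$ moves by the fraction $\theta=\theta_i^l>0$ of Lemma A.1. Since $\|a_i^l-x^{l+1}\|>4D$, convexity gives

$$
\begin{aligned}
\|a_i^l-z\|-\|a_i^{l+1}-z\|
&\ge\theta\big(\|a_i^l-z\|-\|x^{l+1}-z\|\big)\\
&\ge\theta\big(\|a_i^l-x^{l+1}\|-2D\big)
\ge\tfrac12\|a_i^{l+1}-a_i^l\|.
\end{aligned}
$$

Summing and applying (3.6) yields $\|a_i^j-a_i^k\|\le4D$. This proves (3.8).

Lemma A.2 and (3.8) now give

$$(1-\eta)(1-q)\sum_{l\ge j}\phi(x^l)\le(1-\eta)\phi(x^j)+5\eta\Gamma\|x^j-z\|.$$

Take the infimum over $z\in F$ and note that $5\Gamma/(1-\eta)<14$. The tails $\Sigma_j=\sum_{l\ge j}\phi(x^l)$ then satisfy $\Sigma_j\le c\,\phi(x^j)/(1-q)$. Therefore

$$\Sigma_{j+1}=\Sigma_j-\phi(x^j)\le\Big(1-\frac{1-q}c\Big)\Sigma_j.$$

Finally, (3.4) implies $\|x^*-z\|\le\Gamma\|x^k-z\|$ for every $z\in F$. Hence

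$$\|x^k-x^*\|\le(1+\Gamma)\operatorname{dist}(x^k,F),\tag{3.9}$$

and the result follows from $\phi(x^k)\le\Sigma_k$. $\square$

### 3.3. THPPP

We now take a whole HPPP epoch as the underlying step. The algorithm is written in the reduced space $\mathcal D$.

> **Algorithm 2. THPPP**
>
> **Input:** $w^0\in\mathcal D$ with $r=\|w^0-\widetilde{\mathcal T}w^0\|>0$, and tether parameters with $\eta\le1/10$.
>
> For $n=0,1,2,\dots$:
>
> 1. Set $r_n=2^{-n-1}r$ and $v^{n,0}=w^n$.
> 2. For $l=0,1,\dots$, compute $u^{n,l}=(\mathcal M+\mathcal A)^{-1}\mathcal Cv^{n,l}$. If $\|v^{n,l}-\mathcal C^*u^{n,l}\|\le r_n$, set $y^n=v^{n,l}$ and end the epoch. Otherwise set
> $$v^{n,l+1}=\tfrac1{l+2}w^n+\tfrac{l+1}{l+2}\,\mathcal C^*u^{n,l}.$$
> 3. Obtain $w^{n+1}$ from steps 1, 3, and 4 of Algorithm 1, with $x^n=w^n$.

Replacing step 3 by $w^{n+1}=y^n$ gives ordinary restarted HPPP with a residual test.

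**Theorem 3.6.** *Suppose that (A) holds. Let $F=\operatorname{Fix}\widetilde{\mathcal T}$ and $d_n=\operatorname{dist}(w^n,F)$.*

*(i) The sequence $\{w^n\}$ is $\Gamma$-Fejér with respect to $F$ and converges strongly to some $w^*\in F$. The points $u^{n,l}$, in the order of their computation, converge strongly to a zero of $\mathcal A$.*

*(ii) For $0<\varepsilon<r$, a point with $\|w-\widetilde{\mathcal T}w\|\le\varepsilon$ is found within $10d_0/\varepsilon$ evaluations of $\widetilde{\mathcal T}$. For each fixed problem and initial point, the count is $o(1/\varepsilon)$.*

*(iii) Suppose that $\operatorname{dist}(w,F)\le\kappa\|w-\widetilde{\mathcal T}w\|^\nu$ whenever $\|w-w^0\|\le2d_0$, where $\nu\in(0,1]$. Then epoch $n$ uses at most $1+8\kappa r_n^{\nu-1}$ evaluations, and*

$$\|w^n-w^*\|\le9\kappa r_n^\nu.$$

*In particular, for $\nu=1$, residual $\varepsilon<r$ costs at most $(1+8\kappa)\lceil\log_2(r/\varepsilon)\rceil$ evaluations.*

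*Proof.* By Lemma 2.1, epoch $n$ uses at most $1+2d_n/r_n$ evaluations. Moreover,

$$\|v^{n,l}-z\|\le\|w^n-z\|\qquad(z\in F).\tag{3.10}$$

Thus Theorem 3.1 applies. All iterates lie within $d_0$ of $P_Fw^0$, and hence within $2d_0$ of $w^0$.

(i) The sequences $w^n$ and $y^n$ have a common strong limit $w^*$. The residual of $y^n$ tends to zero, so $w^*\in F$. Taking $z=w^*$ in (3.10) shows that the inner iterates also converge to $w^*$. Continuity of $(\mathcal M+\mathcal A)^{-1}\mathcal C$ gives the assertion about $u^{n,l}$.

(ii) Firm nonexpansiveness gives $r\le d_0$, so $1\le d_0/(2r_j)$ for every $j$. Let $n$ be the first index with $r_n\le\varepsilon$. Then $r_n>\varepsilon/2$, and

$$\sum_{j=0}^n\Big(1+\frac{2d_j}{r_j}\Big)\le\frac52\,d_0\sum_{j=0}^n\frac1{r_j}\le\frac{10d_0}{\varepsilon}.$$

Multiplying the first sum by $r_n$ gives $(n+1)r_n+2\sum_{j\le n}2^{j-n}d_j$. This tends to zero because $d_j\to0$.

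(iii) We have $\eta\Gamma\le1/8$, and $\|y^n-w^n\|\le2d_n$ by (3.10). Theorem 3.1(iii) and the error bound yield

$$d_{n+1}\le\kappa r_n^\nu+\tfrac14d_n.$$

Since $d_0\le2\kappa r_0^\nu$ and $r_n^\nu\le2r_{n+1}^\nu$, induction gives $d_n\le4\kappa r_n^\nu$. The bound on the epoch length follows. Inequality (3.9) uses only (3.4), and with $\Gamma\le5/4$ it gives the bound on $\|w^n-w^*\|$. $\square$

Neither $\kappa$ nor $\nu$ enters the algorithm.

## 4. Counterexamples

In this section $\mathcal H$ is an infinite-dimensional separable Hilbert space. Let $\mathcal F$ be the class of $1$-Lipschitz convex functions on $\mathcal H$ that attain the minimum value $0$.

**Definition 4.1.** A *query* asks either for $\operatorname{prox}_{tf}(x)$, with any chosen $t>0$ and $x$, or for the germ of $f$ at a chosen point. The germ determines the value and the whole subdifferential there.

A *black-box method* is a deterministic procedure that, on every $f\in\mathcal F$, outputs an infinite sequence $\{x^k\}$ and makes finitely many queries before each output. Its queries and outputs may be arbitrary functions of the preceding answers.

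The method is *asymptotically Fejér* if it outputs a number $\varepsilon_k\ge0$ along with each $x^k$ such that, on every $f\in\mathcal F$, we have $\varepsilon_k\to0$ and

$$\|x^k-z\|\le(1+\varepsilon_j)\|x^j-z\|+\varepsilon_j\qquad(j\le k,\ z\in\arg\min f).\tag{4.1}$$

No continuity, span condition, or memory restriction is imposed. Fejér monotone methods are covered by taking $\varepsilon_k=0$.

### 4.1. Fejér monotone methods

**Theorem 4.2.** *For every asymptotically Fejér black-box method, there is an $f\in\mathcal F$ on which its outputs do not converge strongly to a minimizer.*

*Proof.* Suppose that they converge strongly to a minimizer on every $f\in\mathcal F$. Write $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with both factors infinite-dimensional. Let $\{e_n\}_{n\ge1}$ be an orthonormal basis of $\mathcal H_1$, and let $P_1$ be the projection onto $\mathcal H_1$.

We use the resisting oracle of Appendix B with $\sigma=1$. After any finite part of a run, it lets us impose a further constraint on the $\mathcal H_1$-component of the minimizers without changing earlier answers. By Lemma B.1, a finite run whose constraints are compatible can be completed to the run on some function in $\mathcal F$.

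*Step 1: the cones.* For $n\ge1$ and $\vartheta\in[0,\pi/2]$, let $Q(n,\vartheta)$ consist of the vectors $x\in\mathcal H_1$ with nonnegative coordinates such that

$$x_1=\dots=x_{n-1}=0,\qquad x_{n+1}\cos\vartheta\ge x_n\sin\vartheta.$$

Then $Q(n,\pi/2)=Q(n+1,0)$. For each $n$ in turn, increase $\vartheta$ from $0$ to $\pi/2$ in $2^n$ equal steps. This gives closed convex cones $Q_0\supset Q_1\supset\cdots$ with $e_1\in Q_0$ and $\bigcap_jQ_j=\{0\}$.

Let $\alpha_j\le\pi/4$ be the angle increment from $Q_j$ to $Q_{j+1}$. Since $\sum_j\alpha_j^2<\infty$,

$$c:=\prod_{j\ge0}\cos\alpha_j>0.$$

Every $x\in Q_j$ can be brought into $Q_{j+1}$ by rotating one coordinate plane through an angle at most $\alpha_j$. Hence there is a unit vector $u\in Q_{j+1}$ with

$$\langle x,u\rangle\ge\cos\alpha_j\,\|x\|.\tag{4.2}$$

*Step 2: the induction.* Complete the empty run, and let $p^0$ be the limit of its outputs. Moving the origin within $\mathcal H_1$, we may assume $P_1p^0=e_1$.

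Suppose that we have a finite run in which $Q_1,\dots,Q_j$ have been imposed. Let $p^j$ be the limit of its completion, so $P_1p^j\in Q_j$. Choose $u$ as in (4.2) for $x=P_1p^j$. Put $\xi_j=c\,2^{-j-2}$, and choose $t>0$ with $(\|p^j\|+1)^2\le t\xi_j$.

Along this completion, $x^k\to p^j$ and $\varepsilon_k\to0$. We can therefore choose a new output index $s_j$ such that $\|x^{s_j}-p^j\|\le c/4$ and

$$(1+\varepsilon_{s_j})\|x^{s_j}-z\|+\varepsilon_{s_j}\le\|p^j-z\|+\xi_j/2\qquad\text{whenever }\|z\|\le t+1.\tag{4.3}$$

Stop the run at this output, impose $Q_{j+1}$, and let $p^{j+1}$ be the limit of the new completion.

By Lemma B.1, the new function has a minimizer $z=tu+b$ with $b\in\mathcal H_2$ and $\|b\|\le1$. The pair $(x^{s_j},\varepsilon_{s_j})$ is unchanged. Thus (4.1) and (4.3) give

$$\|p^{j+1}-z\|\le\|p^j-z\|+\xi_j/2.$$

The left-hand side is at least $\langle z-p^{j+1},u\rangle=t-\langle p^{j+1},u\rangle$. On the right,

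$$\|p^j-z\|\le\frac{t^2+\|p^j-z\|^2}{2t}=t-\langle p^j,u\rangle+\frac{\|p^j-b\|^2}{2t}\le t-\langle p^j,u\rangle+\frac{\xi_j}2.$$

Consequently,

$$\|P_1p^{j+1}\|\ge\langle p^{j+1},u\rangle\ge\cos\alpha_j\,\|P_1p^j\|-\xi_j.$$

It follows that $\|P_1p^j\|\ge c-\sum_l\xi_l=c/2$. Hence $\|P_1x^{s_j}\|\ge c/4$ for every $j$.

*Step 3: the limiting problem.* The finite runs extend one another. By Lemma B.1, their union is the run on a function $f\in\mathcal F$ whose minimizers satisfy $P_1z\in\bigcap_jQ_j=\{0\}$. Every output $x^{s_j}$ is at distance at least $c/4$ from $\arg\min f$, a contradiction. $\square$

**Corollary 4.3.** *Let $\Gamma\ge1$. There is a black-box method that, on every $f\in\mathcal F$, is $\Gamma$-Fejér with respect to $\arg\min f$ and converges strongly to a minimizer if and only if $\Gamma>1$.*

*Proof.* Theorem 4.2 excludes $\Gamma=1$. For $\Gamma>1$, apply Corollary 3.2 to $\operatorname{prox}_f$ with sufficiently small $\eta$. $\square$

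### 4.2. Restarted HPPP

Take $\mathcal A=\partial f$ and $\mathcal M=I$, so that $\mathcal T=\operatorname{prox}_f$. This is also the reduced operator of the degenerate Chambolle–Pock scheme for (1.1) with $\lambda=1$, $g=0$, $\mathbf K=I$, and unit step sizes.

In restarted HPPP, each epoch begins at its anchor, performs steps (1.2), and passes its last iterate to the next epoch as the new anchor.

**Corollary 4.4.** *Choose the weights in $[0,1]$ and the restart times by any deterministic black-box rule under which every epoch is finite on every $f\in\mathcal F$. For each initial point, there is an $f\in\mathcal F$ on which the anchors do not converge strongly to a minimizer. If the rule drives the residuals of the anchors to zero, they converge weakly but not strongly on this function.*

*Proof.* By convexity, no iterate in an epoch is farther from a minimizer than that epoch's anchor. The anchors are therefore the outputs of a Fejér monotone black-box method, and Theorem 4.2 applies. If their residuals vanish, demiclosedness and Fejér monotonicity give weak convergence to a minimizer [18, Corollary 4.28 and Theorem 5.5]. $\square$

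This covers the fixed periods of [1], periods growing at any speed, and adaptive residual tests. In particular, Theorem 3.6(i) fails if the tethers are removed from Algorithm 2.

### 4.3. Compared with fixed anchors

**Proposition 4.5.** *Fix $a\in\mathcal H$. Suppose that a black-box method converges strongly to the projection of $a$ onto $\arg\min f$ for every $f\in\mathcal F$. Then there is no finite $\Gamma$ for which it is $\Gamma$-Fejér on all of $\mathcal F$.*

*Proof.* Take $a$ as the origin, let $\sigma\in(0,1)$, and use Appendix B. First impose $\{x\in\mathcal H_1:x_1\ge1\}$. The completed run converges to a point within $\sigma$ of $e_1$. Stop at an output with $\|x^j-e_1\|\le2\sigma$.

Now impose $\{x\in\mathcal H_1:x_1+\sqrt\sigma\,x_2\ge1+\sigma\}$ and complete the run again. The minimizer of least norm is $e_1+\sqrt\sigma\,e_2+b$, where $b\in\mathcal H_2$ and $\|b\|\le\sigma$. The point $z=(1+\sigma)e_1+b$ is another minimizer, and

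$$\|x^j-z\|\le4\sigma,\qquad\lim_k\|x^k-z\|\ge\sqrt\sigma.$$

Hence $\Gamma\ge1/(4\sqrt\sigma)$, and $\sigma$ is arbitrary. $\square$

Thus neither Halpern's nor Haugazeau's method can satisfy a bound of the form in Definition 2.2. The same applies to any combination with a faster method that always retains their limit.

## 5. Conclusions

For deterministic black-box convex minimization in infinite-dimensional separable Hilbert space, strong convergence is incompatible with exact Fejér monotonicity. This rules out every deterministic restart rule with finite epochs. Tethered anchors restore strong convergence at the price of any factor $\Gamma>1$, and do so in every uniformly convex Banach space. Under (A), THPPP combines this property with accelerated residual bounds and adaptation to error bounds.

The construction gives up selection of the nearest solution, as Proposition 4.5 shows it must. It also stores an unbounded, though arbitrarily slowly growing, number of anchors. We do not know whether a bounded number can suffice. Its numerical performance in image restoration has not been tested here.

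## Appendix A. The energy inequality

For $i\in I_k$, put

$$\theta_i^k=\big(1-\delta_i/\|a_i^k-x^{k+1}\|\big)_+\in[0,1),$$

with $\theta_i^k=0$ if the norm vanishes.

**Lemma A.1.** *Algorithm 1 has the following properties in any Banach space.*

*(i) The new points are convex combinations:*

$$\Big(\omega_k+\sum_{i\in I_k}m_i\theta_i^k\Big)x^{k+1}=\omega_ky^k+\sum_{i\in I_k}m_i\theta_i^ka_i^k,\tag{A.1}$$

$$a_i^{k+1}=(1-\theta_i^k)a_i^k+\theta_i^kx^{k+1}\qquad(i\in I_k).\tag{A.2}$$

*(ii) For all $i$ and $k$, $\|a_i^k-x^k\|\le\delta_i$. If $i\in I_k$ and $a_i^{k+1}\ne a_i^k$, then $\|a_i^{k+1}-x^{k+1}\|=\delta_i$.*

*(iii) For all $k$, $(1-\eta)\|x^{k+1}-y^k\|\le\eta\|x^{k+1}-x^k\|$.*

*Proof.* Substituting $G_{\delta_i}(a_i^k-x^{k+1})=\theta_i^k(a_i^k-x^{k+1})$ into steps 3 and 4 gives (i).

By (A.2), $\|a_i^{k+1}-x^{k+1}\|=\min\{\delta_i,\|a_i^k-x^{k+1}\|\}$ for $i\in I_k$. Together with $a_i^k=x^k$ for $k\le k_i$, this proves (ii).

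For $i\in I_k$, part (ii) gives

$$\|G_{\delta_i}(a_i^k-x^{k+1})\|=\big(\|a_i^k-x^{k+1}\|-\delta_i\big)_+\le\|x^{k+1}-x^k\|.$$

Now (iii) follows from (3.1) and $\omega_k\ge1-\eta$. $\square$

**Lemma A.2.** *Let $\phi:X\to\mathbb R$ be convex. For $i\in I_k$, define*

$$J_i^k(\phi)=(1-\theta_i^k)\phi(a_i^k)+\theta_i^k\phi(x^{k+1})-\phi(a_i^{k+1})\ge0.$$

*For any choice of $y^k$,*

$$E_{k+1}(\phi)+\sum_{i\in I_k}m_iJ_i^k(\phi)+\omega_k\big(\phi(x^k)-\phi(y^k)\big)\le E_k(\phi).$$

*Proof.* If $i\notin I_k$, then $a_i^k=x^k$ and $a_i^{k+1}=x^{k+1}$. Hence

$$E_l(\phi)=\omega_k\phi(x^l)+\sum_{i\in I_k}m_i\phi(a_i^l)\qquad(l=k,k+1).$$

With all sums over $I_k$, Jensen's inequality applied to (A.1) gives

$$
\begin{aligned}
E_{k+1}(\phi)+\sum m_iJ_i^k(\phi)
&=\Big(\omega_k+\sum m_i\theta_i^k\Big)\phi(x^{k+1})+\sum m_i(1-\theta_i^k)\phi(a_i^k)\\
&\le\omega_k\phi(y^k)+\sum m_i\phi(a_i^k)\\
&=E_k(\phi)-\omega_k\big(\phi(x^k)-\phi(y^k)\big).\qquad\square
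\end{aligned}
$$

## Appendix B. The resisting oracle

Use the decomposition $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ of Section 4. Fix an orthonormal basis $\{e_n'\}$ of $\mathcal H_2$ and a number $\sigma\in(0,1]$.

While answering queries, we maintain a nonnegative $1$-Lipschitz convex function $h$ and finitely many *reserved* open balls, on each of which $\inf h>0$. Initially $h=0$ and no ball is reserved.

To *add* a nonempty closed convex set $S$ means to replace $h$ by

$$h_\gamma=\max\{h,\ \gamma\operatorname{dist}(\cdot,S)\},$$

where $\gamma\in(0,1]$ is so small that $h_\gamma=h$ on every reserved ball. This is possible because the distance function is bounded on those balls. We use two operations.

**Imposing a constraint.** Given a nonempty closed convex set $Q\subset\mathcal H_1$, add $Q\oplus\mathcal H_2$.

**Answering the $l$th query, $l\ge1$.** For a germ query, let $p$ be the query point. For a proximal query $(t,x)$, let $p=\operatorname{prox}_{th}(x)$. Choose a previously unused index $n_l$ with $\langle p,e'_{n_l}\rangle<\sigma2^{-l}$, and add the half-space

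$$S_l=\{v:\langle v,e'_{n_l}\rangle\ge\sigma2^{-l}\}.$$

Put $p_\gamma=p$ for a germ query and $p_\gamma=\operatorname{prox}_{th_\gamma}(x)$ for a proximal query. In the latter case, $h\le h_\gamma$ and strong convexity of the proximal objective give

$$\frac{\|p_\gamma-p\|^2}{2t}\le h_\gamma(p)-h(p)\le\gamma\operatorname{dist}(p,S_l).$$

We can thus take $\gamma$ small enough that $p_\gamma\notin S_l$, and then $h_\gamma(p_\gamma)>0$. Answer the query according to $h_\gamma$, and reserve a ball about $p_\gamma$ on which $\inf h_\gamma>0$.

The *completion* of a finite run answers all its later queries in this way and imposes no further constraints.

**Lemma B.1.** *Consider a finite or infinite sequence of these operations. Suppose that the imposed constraints have a nonempty intersection $Q_\infty$, taken to be $\mathcal H_1$ if there are none. Let $f$ be the supremum of the successive functions $h$. Then $f\in\mathcal F$, every answer is correct for $f$, and*

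$$\arg\min f=Q_\infty\oplus B,$$

*where $B\subset\mathcal H_2$ is a closed convex set whose element of least norm has norm at most $\sigma$.*

*Proof.* Let $B=\mathcal H_2\cap\bigcap_lS_l$. Its element of least norm is $\sum_l\sigma2^{-l}e'_{n_l}$, which has norm at most $\sigma$.

Every function $h$ vanishes on the nonempty set $Q_\infty\oplus B$. Their supremum is therefore finite, nonnegative, convex, and $1$-Lipschitz. Its zero set is the intersection of all added sets, which is $Q_\infty\oplus B$.

On the ball reserved for a query, $f$ equals the function used to answer that query. Germ answers are thus correct. A returned proximal point is a local minimizer of the corresponding proximal objective for $f$. By strict convexity it is the unique global minimizer, so proximal answers are correct as well. $\square$

In particular, a completion is the run of the method on a function in $\mathcal F$, and therefore contains infinitely many outputs.

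## References

[1] S. Zhang, H. Zhang, and H. Wang, *HPPP: Halpern-type preconditioned proximal point algorithms and applications to image restoration*, arXiv:2407.13120.

[2] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, *Degenerate preconditioned proximal point algorithms*, SIAM J. Optim., 32 (2022), pp. 2376–2401.

[3] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., 22 (1975), pp. 81–86.

[4] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), pp. 369–376.

[5] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[6] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[7] M. N. Bùi and P. L. Combettes, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim., 58 (2020), pp. 1118–1120.

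[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957–961.

[9] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, thesis, Université de Paris, 1968.

[10] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., 87 (2000), pp. 189–202.

[11] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 26 (2001), pp. 248–264.

[12] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[13] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML, PMLR 162, 2022, pp. 17420–17457.

[14] H. Lu and J. Yang, *Restarted Halpern PDHG for linear programming*, arXiv:2407.16144.

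[15] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *HPR-LP: An implementation of an HPR method for solving linear programming*, arXiv:2408.12179.

[16] B. Liu, J. Cao, W. Yin, and Z. Wen, *Restarted reflected Halpern acceleration for augmented primal-dual methods*, arXiv:2606.16552.

[17] *Halpern averaging and adaptive restart in proximal augmented Lagrangian methods*, arXiv:2612.45949.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[19] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, 1996.

[20] S. Adly and H. Attouch, *Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping*, SIAM J. Optim., 30 (2020), pp. 2134–2162.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

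[22] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[23] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991), pp. 1127–1138.

[24] D. G. de Figueiredo and L. A. Karlovitz, *On the radial projection in normed spaces*, Bull. Amer. Math. Soc., 73 (1967), pp. 364–368.

[25] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., 67 (1979), pp. 274–276.

[26] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., 125 (1997), pp. 3641–3645.

[27] S. Matsushita and W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*, Appl. Math. Comput., 196 (2008), pp. 422–425.

[28] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math., 219 (2017), pp. 271–286.
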